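\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On finite $p$-cyclically monotone operators with no semialgebraic maximal extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bueno and Cotrina gave an algorithm that extends a finite $p$-cyclically monotone operator, and asked whether its output is always maximal $p$-cyclically monotone. We show that, for all integers $p\geq 2$ and $d\geq 16$, there is a finite $p$-cyclically monotone operator on $\R^d$ none of whose maximal $p$-cyclically monotone extensions is semialgebraic, or even definable in an o-minimal expansion of the real field. On this operator the algorithm fails however many starting points are added, and so does every other method with semialgebraic output.
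\end{abstract}

\section{Introduction}
Let $X$ be a Euclidean space. We identify an operator $T:X\tos X$ with its graph, and call it \emph{finite} or \emph{semialgebraic} when its graph is. For $z=(x,x^*)$ and $w=(y,y^*)$ in $X\times X$, put
\[
B(z,w)=\inner{y}{x^*},\qquad Q(z)=B(z,z).
\]
Fix an integer $p\geq 1$. A \emph{chain} is a $p$-tuple of points of $X\times X$, and a \emph{cycle} is a $(p+1)$-tuple, indexed modulo $p+1$. Repetitions are allowed. To a cycle of points $z_j=(x_j,x_j^*)$ we associate the sum
\[
S(z_0,\ldots,z_p)=\sum_{j=0}^p\inner{x_{j+1}-x_j}{x_j^*}=\sum_{j=0}^p\big(B(z_j,z_{j+1})-Q(z_j)\big).
\]
The operator $T$ is \emph{$p$-cyclically monotone} if $S\leq 0$ on all its cycles, and \emph{maximal $p$-cyclically monotone} if, moreover, no larger operator has this property. For $p=1$ this is ordinary monotonicity. The \emph{$p$-polar} of $T$ is
\[
T^{\mu_p}=\{z\::\:S(z,\Gamma)\leq 0\text{ for every chain }\Gamma\text{ in }T\},
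\]
and $T$ is maximal $p$-cyclically monotone exactly when $T=T^{\mu_p}$; see~\cite{BBBRW,BC1}.

Maximal extensions always exist, by Zorn's Lemma. This is how Bartz, Bauschke, Borwein, Reich and Wang~\cite{BBBRW} found a maximal $2$-cyclically monotone operator that is not maximal monotone. Bauschke and Wang~\cite{BW1} then described such an operator by explicit formulas, and Bueno and Cotrina~\cite{BC2} turned their construction into an algorithm. From a finite $p$-cyclically monotone operator $T_0=\{(x_k,x_k^*)\}_{k=1}^n$, it computes
\begin{equation}\label{eq:alg}
T_k=T_{k-1}\cup\big(\{x_k\}\times T_{k-1}^{\mu_p}(x_k)\big)\quad(k=1,\ldots,n),\qquad T_{n+1}=T_n^{\mu_p}.
\end{equation}
They proved that $T_{n+1}$ is maximal $p$-cyclically monotone in several examples, and left open whether this is always so.

At both ends of the scale, explicit extensions are known to exist. A finite operator that is $p$-cyclically monotone for all $p$ lies in the subdifferential of a maximum of finitely many affine functions, which is semialgebraic and maximal~\cite{R}. For $p=1$, Aschenbrenner and Fischer~\cite[Theorem~A]{AF}, building on~\cite{BW2}, proved that semialgebraic Lipschitz maps have semialgebraic extensions to the whole space with the same constant. By Minty's parametrization, every semialgebraic monotone operator therefore has a semialgebraic maximal monotone extension. One might thus expect that~\eqref{eq:alg}, or some refinement of it, works for the intermediate orders too.

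The purpose of this work is to show that no refinement does. Call a set \emph{tame} if its intersection with every bounded semialgebraic set has finitely many connected components. Semialgebraic sets are tame, and so are all sets definable in an o-minimal expansion of the real field~\cite{vdD}. We prove (Theorem~\ref{thm:main}) that \emph{for all $p\geq 2$ and $d\geq 16$, some finite $p$-cyclically monotone operator on $\R^d$ has no tame maximal $p$-cyclically monotone extension}. In particular, the question of~\cite{BC2} has a negative answer for every $p\geq2$.

Section~2 collects some lemmas on cycles. In section~3 we construct a finite operator whose maximal extensions must all solve a prescribed local problem. In section~4 we give a local problem with no tame solution and deduce the theorem.

\section{Technical Results}
From now on $p\geq 2$. We write $|\cdot|$ for the maximum norm in real coordinates and $\|\cdot\|$ for the Euclidean norm. The sum $S$ is a quadratic form on cycles. It is invariant under translations and cyclic shifts, and additive over orthogonal factors of $X$. For a chain $\Gamma=(z_1,\ldots,z_p)$, the function
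\begin{equation}\label{eq:ell}
\ell_\Gamma(z):=S(z,\Gamma)+Q(z)=\inner{x_1}{x^*}+\inner{x}{x_p^*}+S(0,\Gamma)
\end{equation}
is affine in $z=(x,x^*)$. These are the affine pieces of the Fitzpatrick function used in~\cite{BBBRW,BC1}.

\begin{lemma}\label{lem:move}
Let $\Gamma$ be a chain with $x_1\neq x_2$. If the coefficients of an affine function $\ell$ differ from those of $\ell_\Gamma$ by at most $\eps$, with $\eps$ small, then $\ell=\ell_{\Gamma'}$ for a chain $\Gamma'$ within $O(\eps)$ of $\Gamma$.
\end{lemma}
\begin{proof}
Move $x_1$ and $x_p^*$ to match the linear part. Then move $x_1^*$ along $x_2-x_1$ to match the constant term. Since $p\geq 2$, the second move leaves the linear part unchanged.
\end{proof}

Identify $\R^2$ with $\C$, and let $\theta=\pi/(p+1)$ and $\zeta=e^{2\ii\theta}$. Let $W\subset\C^{p+1}$ be the subspace of all tuples $(a+b\zeta^j)_{j=0}^p$. A non-zero element of $W$ has at most one zero entry. A \emph{polygon} is a non-constant element of $W$, and we do not distinguish it from its cyclic shifts when counting polygons. The polygon with first vertex $\sigma$ and \emph{first edge} $\omega\neq0$ has vertices $\sigma+\gamma_j\omega$, where $\gamma_j=(\zeta^j-1)/(\zeta-1)$. Put
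\[
\tilde\sigma=(\sigma,e^{\ii\theta}\sigma),\qquad n(x,x^*)=x^*-e^{\ii\theta}x.
\]
The rotation by $\theta$ is Asplund's example of a $p$-cyclically monotone operator~\cite{A}. We need its equality cases.

\begin{lemma}\label{lem:rot}
For $\sigma_0,\ldots,\sigma_p\in\C$ we have $S(\tilde\sigma_0,\ldots,\tilde\sigma_p)\leq 0$, with equality if, and only if, $(\sigma_j)_j\in W$. In that case, for all $v_j\in\C\times\C$,
\begin{equation}\label{eq:rot}
S(\tilde\sigma_0+v_0,\ldots,\tilde\sigma_p+v_p)=\sum_{j=0}^p\inner{\sigma_{j+1}-\sigma_j}{n(v_j)}+S(v_0,\ldots,v_p).
\end{equation}
\end{lemma}
\begin{proof}
If $\sigma_j=\sum_{k=0}^pa_k\zeta^{jk}$, the sum equals
$(p+1)\sum_k\|a_k\|^2\big(\cos((2k-1)\theta)-\cos\theta\big)$.
The last factor vanishes for $k=0,1$ and is negative otherwise. For~\eqref{eq:rot}, expand the left side and use that $\tilde\sigma_{j-1}-\tilde\sigma_j$ has second component $-e^{-\ii\theta}(\sigma_{j+1}-\sigma_j)$.
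\end{proof}

\begin{lemma}\label{lem:gen}
Let $\Sigma\subset\C$ be finite. The following hold:
\begin{enumerate}
\item All but finitely many points of $\C$ can be added to $\Sigma$ without creating a new polygon.
\item Let $\sigma\in\Sigma$. For all but finitely many $\omega$, the points $\sigma+\gamma_j\omega$, $1\leq j\leq p$, lie outside $\Sigma$, and adding them creates only the polygon $(\sigma+\gamma_j\omega)_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds because two vertices, with their indices, determine a polygon. For item 2, each of the finitely many tuples in the enlarged set has the form $a+\omega b$, where $(a_j,b_j)\in\Sigma\times\{0\}$ or $(a_j,b_j)=(\sigma,\gamma_k)$ with $1\leq k\leq p$. It lies in $W$ for at most one $\omega$, unless $a,b\in W$. If $a,b\in W$ and $b\neq0$, then $b$ has at least two non-zero entries, so $a$ is constant and equal to $\sigma$. The tuple then uses only vertices of $(\sigma+\gamma_j\omega)_j$.
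\end{proof}
We refer to the operation in item 2 as \emph{attaching} a polygon at $\sigma$.

\begin{lemma}\label{lem:bound}
Let $A:X\to X$ be a homeomorphism and $C>0$. There are a finite set $N\subset\gra(A)$ and a compact set $K$ with the following property. If $T\supset N$ is $p$-cyclically monotone, every cycle in $T$ with
\[
S(z_0,\ldots,z_p)\geq-1,\qquad |z_0|\leq C,\qquad |x_1|\leq C
\]
lies in $K$. Each point of $N$ can be chosen anywhere in a suitable non-empty open subset of $\gra(A)$.
\end{lemma}
\begin{proof}
Suppose that bounds on $z_0,\ldots,z_{j-1}$ and $x_j$ have been obtained. Put in $N$ finitely many points $w=(y,y^*)$ of $\gra(A)$ such that the convex hull of the $y$'s contains the unit ball around every possible $x_j$. Monotonicity gives $\inner{y-x_j}{x_j^*}\leq\inner{y-x_j}{y^*}$, which bounds $x_j^*$.

If $j<p$, add further points $w$ such that the convex hull of the $y^*$'s contains the unit ball around every possible $x_j^*$. Replacing $z_j$ by $w$ increases $S$ by at most $1$, so
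\[
\inner{x_{j+1}}{y^*-x_j^*}\leq 1-\inner{y-x_j}{x_{j-1}^*}+Q(w)-Q(z_j).
\]
This bounds $x_{j+1}$. Repeat for $j=1,\ldots,p$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $G\subset X\times X$ be finite and non-empty, with $Q(q-q')>0$ for distinct $q,q'\in G$. Let $K'$ be a compact set disjoint from $G$. There is a finite family $\mathcal C$ of affine functions such that every $\ell\in\mathcal C$ satisfies $\ell<Q$ on $G$, and every $z\in K'$ satisfies $\ell(z)>Q(z)$ for some $\ell\in\mathcal C$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the largest convex function with $\Phi\leq Q$ on $G$. It is polyhedral, and infinite outside the convex hull of $G$. For convex coefficients $\alpha_q$,
\[
\sum_q\alpha_qQ(q)-Q\Big(\sum_q\alpha_qq\Big)=\frac12\sum_{q,q'}\alpha_q\alpha_{q'}Q(q-q').
\]
Hence $\Phi>Q$ outside $G$. At each $z\in K'$, some affine function $\ell<\Phi$ therefore exceeds $Q$, and the lemma follows by compactness.
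\end{proof}

\section{The construction}
Let $E$ be a Euclidean space. A \emph{cell} is a set
\[
P=\{y\in D\::\:g(y)\geq0\},\qquad g=Q-\psi,
\]
where $D\subset E\times E$ is a polytope and $\psi$ is affine. We regard $D$ and $\psi$ as part of the data.

A \emph{system} consists of a finite set $\Sigma\subset\C$ of \emph{sites} and, for each site $\sigma$, a cell $P_\sigma$, with data $D_\sigma,\psi_\sigma$, and a non-empty finite set $F_\sigma\subset P_\sigma$. Points of a cell carry their site as a label, and $g$ always denotes the function of the relevant cell. A cycle with $y_j\in P_{\sigma_j}$ is \emph{admissible} if $(\sigma_j)_j\in W$. We require that $S\leq 0$ on all admissible cycles with $y_j\in F_{\sigma_j}$.

For $\delta>0$, a \emph{$\delta$-solution} of the system is a family of sets $U_\sigma$, with $F_\sigma\subset U_\sigma\subset P_\sigma$, such that:
\begin{itemize}
\item[(S1)] $S(y_0,\ldots,y_p)\leq\delta\sum_{j=0}^pg(y_j)$ for all admissible cycles with $y_j\in U_{\sigma_j}$;
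\item[(S2)] a point $y\in P_\sigma$ belongs to $U_\sigma$ whenever $S(y,y_1,\ldots,y_p)\leq-\delta\sum_{j=1}^pg(y_j)$ for all admissible cycles $(y,y_1,\ldots,y_p)$ with $y_j\in U_{\sigma_j}$.
\end{itemize}
These are approximate forms of $p$-cyclical monotonicity and of maximality.

\begin{theorem}\label{thm:transfer}
For every system and every $\delta>0$, there is a finite $p$-cyclically monotone operator $F$ on $X=E\oplus\R^4$ with the following property. If $F$ has a tame maximal $p$-cyclically monotone extension, then the system has a $\delta$-solution consisting of tame sets.
\end{theorem}

We will place a small copy of $P_\sigma$ near $\tilde\sigma$. One family of chains confines every extension to these copies near the sites. A second family, placed far away, removes the unwanted points from a large compact set.

\begin{proof}
Write $X=E\oplus V\oplus Y$, with $V=Y=\C$. A point $z\in X\times X$ has components $z_E\in E\times E$, $z_V$ and $z_Y$, and we put $n_V(z)=n(z_V)$ and $n_Y(z)=n(z_Y)$. The sites lie in $V$, so $\tilde\sigma\in V\times V$.

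\paragraph{Step 1: an auxiliary operator.}
For $\sigma\in\Sigma$, consider the polyhedron
\[
L_\sigma=D_\sigma+\{(0,y^*)\::\:y^*\in Y\}.
\]
The distance to $L_\sigma$ in the norm $|\cdot|$ is the maximum of a finite family $\mathcal A_\sigma$ of affine functions. Let $R=1+2\diam(\Sigma)/\delta$, with the Euclidean diameter. For each $\sigma$ and each $a\in\mathcal A_\sigma$, attach at $\sigma$ three polygons such that the convex hull of their first edges contains the disc $\|\cdot\|\leq R$. Call the resulting set $\Sigma'$. The $p$ new vertices of an attached polygon give a chain in $V\times V$, which we call an \emph{inner chain}.

Fix a Euclidean ball of $E\oplus V$, centred at $0$, with $\Sigma'$ in its interior. Let $f(x)$ be half the squared Euclidean distance from $x_E+x_V$ to this ball, and define
\[
A_0x=(x_E,e^{\ii\theta}x_V,e^{\ii\theta}x_Y),\qquad A=A_0+\nabla f.
\]
The map $A$ is continuous and strongly monotone, hence a homeomorphism. Its graph contains $\tilde\sigma$ for all $\sigma\in\Sigma'$, and $n_Y$ vanishes on it. On $\gra(A)$, the sum $S$ splits into four non-positive terms, coming from the identity, the two rotations and $\nabla f$.

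Let $Z_0=(E\oplus V)\times(E\oplus V)$. Each $\tilde\sigma$, $\sigma\in\Sigma$, is interior in $Z_0$ to the convex hull of $\gra(A)\cap Z_0$. Otherwise, some non-constant affine function on $Z_0$ would be non-negative on this set and zero at $\tilde\sigma$. As $A=A_0$ near $\sigma$, that function would be $\inner{e}{x^*-A_0x}$ for some $e\neq0$ in $E\oplus V$. But $\inner{e}{\nabla f(x)}$ takes both signs.

We can thus choose a finite set $N_0\subset\gra(A)\cap Z_0$ whose convex hull has all these $\tilde\sigma$ in its interior. There is then a constant $C\geq1+\max_{\sigma\in\Sigma}|\tilde\sigma|$ such that, for $w\in Z_0$ close to one of these points and $\ell$ affine,
\begin{equation}\label{eq:C}
\begin{gathered}
\text{if }\ell\leq Q\text{ on }N_0\text{ and }\ell(w)\geq Q(w),\\
\text{then the linear part of }\ell|_{Z_0}\text{ has coefficients bounded by }C.
\end{gathered}
\end{equation}
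Take $N$ and $K$ from Lemma~\ref{lem:bound}. Using Lemma~\ref{lem:gen}, choose the points of $N_0$ and $N$ one at a time, so that their $V$-coordinates are new and create no polygon. Let
\[
G=\{\tilde\sigma\::\:\sigma\in\Sigma'\}\cup N_0\cup N.
\]
By Lemma~\ref{lem:rot},
\begin{equation}\label{eq:strict}
\begin{gathered}
S<0\text{ on every cycle in }G,\text{ except for the constant cycles},\\
\text{the polygons of }\Sigma\text{ and the attached polygons}.
\end{gathered}
\end{equation}
In particular, $Q(q-q')=-S(q,q',\ldots,q')>0$ for distinct $q,q'\in G$.

Choose $\beta>0$ with $\beta|q-q'|<Q(q-q')$ for all such pairs. Choose $r>0$ such that the balls $|z-q|<r$, $q\in G$, are disjoint, and $Q(v)\leq\beta|v|/2$ for $|v|\leq2r$. Let $\mathcal C$ be given by Lemma~\ref{lem:cut}, where $K'$ is $K$ with these balls removed.

\paragraph{Step 2: the operator $F$.}
Let $\eta>0$ be small and put $t=\eta^6$. The constants implied by $O(\cdot)$ will be independent of $\eta$ and of the extension considered later. Let $F'$ consist of the following points.
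\begin{itemize}
\item[(a)] For each $\sigma\in\Sigma$, the points $\tilde\sigma+ty$, $y\in F_\sigma$. We fix one of them, call it $o_\sigma$, and add the four points $o_\sigma+\eta^5(0,e)$, $e\in\{\pm1,\pm\ii\}\subset Y$.
\item[(b)] The points of $N_0\cup N$.
\item[(c)] The inner chains, each moved by $O(\eta^2)$ as follows. If $\Gamma$ corresponds to $\sigma$ and $a\in\mathcal A_\sigma$, and its polygon has first edge $\omega$, we require, for all $v\in X\times X$,
\begin{equation}\label{eq:inner}
S(\tilde\sigma+v,\Gamma)=t^2\psi_\sigma(v_E/t)+\eta^2t\,a(v/t)+\inner{\omega}{n_V(v)}-Q(v).
\end{equation}
\end{itemize}
Item (c) is possible by Lemma~\ref{lem:move}: before the move, \eqref{eq:rot} gives the same identity without the first two terms on the right. For $q\in G$, let $q_\eta$ be the moved point if $q$ lies on an inner chain, and $q_\eta=q$ otherwise. From~\eqref{eq:inner},
\begin{equation}\label{eq:innerok}
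S(\tilde\sigma+ty+(0,y^*),\Gamma)\leq-t^2g(y)\leq0\qquad(y\in P_\sigma,\ y^*\in Y).
\end{equation}

The operator $F'$ is $p$-cyclically monotone. Indeed, its points lie within $O(\eta^2)$ of $G$, so we need only check the cycles near the exceptions in~\eqref{eq:strict}. Near an attached polygon, apply~\eqref{eq:innerok}. Any other such cycle is constant or consists of points of type~(a). In the latter case, $S$ equals $t^2$ times the sum of an admissible cycle in the sets $F_\sigma$.

Now consider the following functions $\varphi$, each with a base point $w_\varphi$:
\begin{align*}
\varphi&=\ell-Q,&w_\varphi&=0&&(\ell\in\mathcal C),\\
\varphi(z)&=\pm\beta(z-q_\eta)_\nu-Q(z-q_\eta)-\eps_q,&w_\varphi&=q_\eta&&(q\in G).
\end{align*}
Here $\nu$ runs over the real coordinates, $\eps_q=\eta^3$ if $q=\tilde\sigma$ with $\sigma\in\Sigma$, and $\eps_q=0$ otherwise. Each $\varphi+Q$ is affine with coefficients $O(1)$.

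Starting from the set $\{0\}\subset Y$, attach at $0$, for each $\varphi$, three polygons such that the convex hull of their first edges contains $0$. These polygons are chosen independently of $\eta$. Let $\Gamma_0$ be the chain in $Y\times Y$ given by one of them, with first edge $\omega$. We have $\ell_{\Gamma_0}=\inner{\omega}{n_Y(\cdot)}$, and $\ell_{\eta\Gamma}(z)=\eta^2\ell_\Gamma(z/\eta)$ for any chain $\Gamma$. So Lemma~\ref{lem:move} provides an \emph{outer chain} $\Gamma$, with $\eta\Gamma$ within $O(\eta)$ of $\Gamma_0$, such that
\begin{equation}\label{eq:outer}
S(z,\Gamma)=\varphi(z)+\eta^{-1}\inner{\omega}{n_Y(z-w_\varphi)}\qquad\text{for all }z.
\end{equation}
Let $F$ be the union of $F'$ and the outer chains.

We check that $F$ is $p$-cyclically monotone. The set $\eta F'$ is within $O(\eta)$ of $0$. By Lemma~\ref{lem:rot}, applied in $Y$ to the cycles of $\eta F$, it only remains to show that~\eqref{eq:outer} is non-positive for $z\in F'$. Let $z$ be near $q\in G$.
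\begin{itemize}
\item If $\varphi$ comes from $\mathcal C$, or from a point of $G$ other than $q$, then $\varphi(z)$ is less than a negative constant. The other term is $O(\eta)$.
\item If $\varphi$ comes from $q$ and $z$ is of type (b) or (c), then $z=w_\varphi$ and~\eqref{eq:outer} vanishes.
\item If $\varphi$ comes from $q$ and $z$ is of type (a), then $z-w_\varphi=O(\eta^5)$, and~\eqref{eq:outer} equals $O(\eta^4)-\eta^3<0$.
\end{itemize}

\paragraph{Step 3: the points of an extension.}
Let $T\supset F$ be maximal $p$-cyclically monotone. Averaging~\eqref{eq:outer} over the three chains of $\varphi$ shows that $\varphi\leq0$ on $T$. By the choice of $\mathcal C$, every $z\in T\cap K$ satisfies $|z-q|<r$ for some $q\in G$. Moreover, any $z\in T$ with $|z-q|<r$ satisfies $\beta|z-q_\eta|\leq Q(z-q_\eta)+\eps_q$, and hence
\begin{equation}\label{eq:near}
|z-q_\eta|\leq2\eps_q/\beta.
\end{equation}

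For $\sigma\in\Sigma$, let $T_\sigma=\{z\in T\::\:|z-\tilde\sigma|<r\}$. Take $z=\tilde\sigma+v\in T_\sigma$, so that $v=O(\eta^3)$. Let $\bar v$ be the Euclidean projection of $v$ onto $tL_\sigma$, write $\bar v_E=t\hat z$ with $\hat z\in D_\sigma$, and put $\Delta(z)=\dist(v,tL_\sigma)$. Then $v-\bar v=O(\Delta(z))$. Taking the maximum of~\eqref{eq:inner} over the inner chains at $\sigma$ gives
\[
\eta^2\Delta(z)+R\|n_V(v)\|\leq Q(v)-t^2\psi_\sigma(v_E/t).
\]
As a function of $v$, the right side equals $t^2g(\hat z)$ at $\bar v$, and its gradient is $O(\eta^3)$ between $v$ and $\bar v$. Therefore
\begin{equation}\label{eq:penalty}
\tfrac12\eta^2\Delta(z)+R\|n_V(v)\|\leq t^2g(\hat z).
\end{equation}
In particular, $\hat z\in P_\sigma$. Define
\[
U_\sigma=\{\hat z\::\:z\in T_\sigma\}\supset F_\sigma.
\]
The map $z\mapsto\hat z$ is continuous and semialgebraic, so $U_\sigma$ is tame if $T$ is.

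Let $z_j=\tilde\sigma_j+v_j\in T_{\sigma_j}$, with $(\sigma_j)_j\in W$. Since $S(\bar v_0,\ldots,\bar v_p)=t^2S(\hat z_0,\ldots,\hat z_p)$, equations~\eqref{eq:rot} and~\eqref{eq:penalty} give
\begin{equation}\label{eq:compare}
\begin{aligned}
\big|S(z_0,\ldots,z_p)-t^2S(\hat z_0,\ldots,\hat z_p)\big|
&\leq\sum_j\big(\diam(\Sigma)\|n_V(v_j)\|+O(\eta^3)\Delta(z_j)\big)\\
&\leq\delta t^2\sum_jg(\hat z_j).
\end{aligned}
\end{equation}
This proves (S1). The same estimate holds for $z_0=\tilde\sigma_0+ty$ with $y\in P_{\sigma_0}$, whether or not $z_0\in T$. In that case $\hat z_0=y$, and the term $j=0$ can be dropped.

\paragraph{Step 4: maximality.}
Let $y\in P_\sigma$ satisfy the hypothesis of (S2), and put $w=\tilde\sigma+ty$. It suffices to show that $w\in T^{\mu_p}=T$. Suppose instead that $S(w,\Gamma)>0$ for a chain $\Gamma=(z_1,\ldots,z_p)$ in $T$.

We have $\ell_\Gamma\leq Q$ on $T$, so~\eqref{eq:C} applies. It shows that the component of $x_1$ in $E\oplus V$ is bounded by $C$, and that $S(o_\sigma,\Gamma)\geq-O(t)$. For the four additional points in (a), equation~\eqref{eq:ell} gives
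\[
0\geq S(o_\sigma+\eta^5(0,e),\Gamma)=S(o_\sigma,\Gamma)+\eta^5\inner{x_1}{e}.
\]
Thus the component of $x_1$ in $Y$ is $O(\eta)$, and $|x_1|\leq C$. By Lemma~\ref{lem:bound}, the cycle $(o_\sigma,\Gamma)$ lies in $K$.

By Step 3, this cycle is within $O(\eta^2)$ of a cycle in $G$ starting at $\tilde\sigma$. The sum of the latter is at least $-O(\eta^2)$, so it is one of the exceptions in~\eqref{eq:strict}. If it is an attached polygon, then~\eqref{eq:near} shows that $\Gamma$ is exactly the corresponding inner chain, and $S(w,\Gamma)\leq0$ by~\eqref{eq:innerok}. Otherwise $(y,\hat z_1,\ldots,\hat z_p)$ is admissible, and~\eqref{eq:compare} gives
\[
S(w,\Gamma)\leq t^2\Big(S(y,\hat z_1,\ldots,\hat z_p)+\delta\sum_{j=1}^pg(\hat z_j)\Big)\leq0.
\]
Both cases contradict the choice of $\Gamma$, and (S2) follows.
\end{proof}

\section{Examples}
Tameness will be used only through the following fact. If $U$ is bounded and tame, $\Omega$ is semialgebraic and $\phi$ is a continuous real function, then $\phi(U\cap\Omega)$ is a finite union of intervals and points. Consequently,
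\begin{equation}\label{eq:tame}
\phi(U\cap\Omega)\text{ either contains or misses }]0,\eps[,\text{ for some }\eps>0.
\end{equation}

Our system is built from copies of a single cell. Its points have a size $s$ and a strength $h$. The key property is that a tame set containing only weak points of small size can always be enlarged by a weak point.

\begin{proposition}\label{pro:cell}
Let $p\geq2$. There are a cell $P\subset\R^3\times\R^3$, a non-empty finite $p$-cyclically monotone set $F_0\subset P$, a linear function $s\geq0$ on $P$, vectors $a,a^*\in\R^3$, and constants $\Lambda,\bar h>1$ with the following properties.
\begin{enumerate}
\item The function $s$ vanishes on $F_0$. For $z=(x,x^*)\in P$,
\[
m(z):=Q(z)+\inner{a}{x^*}=Q(z)+\inner{x}{a^*}
\]
satisfies $g\leq m\leq s^2\leq\Lambda^2m$.
\item Put $h=s/\sqrt m$ where $s>0$. For $U\subset P$, let $H(U)$ be the upper limit of $h(z)$ as $z\in U$ and $s(z)\to0^+$, with $H(U)=0$ if there is no such sequence. For every $\rho>1$, the following holds for all sufficiently small $\delta>0$.

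Let $U$ be tame, with $F_0\subset U\subset P$ and $H(U)<\bar h$, and suppose that $S\leq\delta\sum_jg(z_j)$ on all cycles in $U$. Then $P\setminus U$ contains points $z$ with $s(z)>0$ arbitrarily small, $h(z)<\rho$, and
\begin{equation}\label{eq:add}
S(z,z_1,\ldots,z_p)\leq-\delta\sum_{j=1}^pg(z_j)\qquad\text{for all }z_1,\ldots,z_p\in U.
\end{equation}
\end{enumerate}
\end{proposition}

The next two subsections prove the proposition.

\subsection{A cell for $p\geq3$}
Put $v_k=p-1-(p-1-2k)^2/(p+1)$. Since $0<v_0<v_1$, we can fix $\kappa>0$ with $\kappa^2v_0<2<\kappa^2v_1$. Identify $(\xi,u)\in\R^2$ with the point
\[
x=(\xi,u,0),\qquad x^*=(\xi-\kappa u,\,u+\kappa\xi,\,0).
\]
Then $Q=\xi^2+u^2$ and
\[
S=-\frac12\sum_j(\xi_{j+1}-\xi_j)^2-\frac12\sum_j(u_{j+1}-u_j)^2-\kappa\sum_j(\xi_{j+1}-\xi_j)(u_j+u_{j+1}).
\]
For a small $\alpha>0$, take
\begin{gather*}
P=D=\{0\leq\xi\leq1,\ |u|\leq\alpha\xi\},\qquad g=m=Q,\\
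F_0=\{0\},\qquad a=a^*=0,\qquad s=\sqrt{1+\alpha^2}\,\xi.
\end{gather*}
Item 1 is clear, and $h=1$ exactly on the two edges $u=\pm\alpha\xi$.

The last sum in $S$ is $O(\alpha)\sum_jQ(z_j)$ on $P$. So, for small $\alpha$, there is $c>0$ with
\begin{equation}\label{eq:c1}
S(0,z_1,\ldots,z_p)\leq-c\sum_{j=1}^pQ(z_j)\qquad(z_j\in P).
\end{equation}

Next consider cycles on the lines containing the edges. Write $\xi_j=1+\alpha y_j$, with $y_0=0$, and $u_j=\epsilon_j\alpha\xi_j$. Assume that the signs $\epsilon_0,\ldots,\epsilon_k$ are equal and the remaining ones are opposite to them, where $k\in\{0,1\}$. Then $S/\alpha^2$ is a quadratic polynomial in $y_1,\ldots,y_p$. As $\alpha\to0$, its coefficients converge to those of
\[
-4-\frac12\sum_j(y_{j+1}-y_j)^2-\kappa\sum_j(y_{j+1}-y_j)(\epsilon_j+\epsilon_{j+1}).
\]
The only constraint on the increments $y_{j+1}-y_j$ is that they sum to zero. The limit is therefore strictly concave, with maximum
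\[
-4+\frac{\kappa^2}2\Big(\sum_j(\epsilon_j+\epsilon_{j+1})^2-\frac1{p+1}\Big(\sum_j(\epsilon_j+\epsilon_{j+1})\Big)^2\Big)=-4+2\kappa^2v_k.
\]
This is negative for $k=0$ and positive for $k=1$. Fix $\alpha$ so small that the maxima of $S$ have these signs, and that the maximizers have all $\xi_j>0$.

Let $\Omega_\pm=\{z\in P\::\:\pm u>0,\ h(z)<\bar h\}$. These sectors shrink to the edges as $\bar h\to1$. By homogeneity and compactness, using~\eqref{eq:c1} when $z=0$, we can fix $\bar h>1$ and decrease $c$ so that:
\begin{itemize}
\item[(i)] $S(z,z_1,\ldots,z_p)\leq-c\sum_{j\geq1}Q(z_j)$ if $z$ is on the edge $u=\pm\alpha\xi$ and $z_1,\ldots,z_p\in\Omega_\mp\cup\{0\}$;
\item[(ii)] $S(z_0,\ldots,z_p)\geq c\sum_jQ(z_j)$ if $z_0,z_1\in\Omega_+$, $z_2,\ldots,z_p\in\Omega_-$, and $(\xi_j)_j$ is proportional to a certain fixed tuple of positive numbers.
\end{itemize}

Let $\delta<c$ and let $U$ be as in item 2. By (ii), the sets $U\cap\Omega_+$ and $U\cap\Omega_-$ cannot both contain points of every small size. By~\eqref{eq:tame} and $H(U)<\bar h$, there is $s_0>0$ such that all points of $U$ with $0<s<s_0$ lie in one sector.

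Let $z$ be on the opposite edge, with $0<s(z)<s_0$. Then $z\notin U$ and $h(z)=1$. If $s(z_j)<s_0$ for all $j$, then~\eqref{eq:add} follows from (i). Otherwise, \eqref{eq:c1} gives
\[
S(z,z_1,\ldots,z_p)\leq-c\sum_jQ(z_j)+O(s(z)),
\]
where $\sum_jQ(z_j)\geq s_0^2/\Lambda^2$. So~\eqref{eq:add} holds once $s(z)$ is small.

\subsection{A cell for $p=2$}
Identify $(\lambda,\xi,\tau)\in\R^3$ with the point $x=(\lambda,\xi,\tau)$, $x^*=(\tau,\xi,-2\lambda)$. Then
\[
B(z,z')=\xi\xi'+\tau\lambda'-2\lambda\tau',\qquad Q=\xi^2-\lambda\tau.
\]
Take $D=[0,1]^3$ and
\begin{gather*}
g=Q-\tfrac{16}{15}\tau,\qquad F_0=\{(0,0,0),(1,0,0)\},\qquad s=\sqrt{31/16}\,\xi,\\
a=(1,0,0),\qquad a^*=(0,0,1),\qquad m=Q+\tau=\xi^2+(1-\lambda)\tau.
\end{gather*}
On $P$ we have $(\lambda+\frac{16}{15})\tau\leq\xi^2$. Hence $g\leq\xi^2\leq m\leq\frac{31}{16}\xi^2$, and $B$ vanishes on the segment $\{\xi=0\}\subset P$. This proves item 1. The strength $h$ depends only on $(\lambda,\tau/\xi^2)$, and attains its minimum $1$ only at $(0,15/16)$.

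Let $z_1,z_2\in P$ have $\xi_1=\xi$ and $\xi_2=8\xi$, with $\xi>0$. Then $S((1,0,0),z_1,z_2)/\xi^2$ is a continuous function of the pairs $(\lambda_j,\tau_j/\xi_j^2)$. When both pairs are $(0,15/16)$, its value is
\[
-\tfrac{15}8+8+60-1-64=\tfrac98.
\]
Fix $\bar h>1$ so that this function exceeds $1$ whenever $h(z_1),h(z_2)<\bar h$. Let $\delta<1/65$ and let $U$ be as in item 2. Since $g(z_1)+g(z_2)\leq65\xi^2$, the set $U$ cannot contain points of every small size. By~\eqref{eq:tame}, it has no points with $0<\xi<\xi_0$, for some $\xi_0>0$.

Given $\rho$, fix $\mu\in{]0,1[}$ and $\vartheta>0$ such that the points $z=(\mu,\xi,\vartheta\xi^2)$, $0<\xi\leq1$, lie in $P$ and have $h(z)<\rho$. For $z_1,z_2\in P$, consider the affine function
\begin{align*}
f(\lambda)&=S((\lambda,0,0),z_1,z_2)\\
&=\lambda(\tau_2-2\tau_1)+\xi_1\xi_2-\xi_1^2-\xi_2^2+(\lambda_1+\lambda_2)\tau_1+(\lambda_2-2\lambda_1)\tau_2.
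\end{align*}
If $f$ is constant, then $\tau_2=2\tau_1$. As $\lambda_2\tau_2\leq\frac{15}{31}\xi_2^2$, we obtain
\[
f=\xi_1\xi_2-\xi_1^2-\xi_2^2+\tfrac32(\lambda_2-\lambda_1)\tau_2\leq-\big(\xi_1-\tfrac12\xi_2\big)^2-\big(\tfrac34-\tfrac{45}{62}\big)\xi_2^2,
\]
which is negative unless $\xi_1=\xi_2=0$. Thus $f(0)\leq0$ and $f(1)\leq0$ imply $f(\mu)<0$, unless $\xi_1=\xi_2=0$.

The scaling $(\xi_j,\tau_j)\mapsto(k\xi_j,k^2\tau_j)$ multiplies $f$ by $k^2$, and the pairs in $P$ with $\xi_1^2+\xi_2^2=1$ form a compact set. Hence there is $c>0$ such that
\begin{equation}\label{eq:mu}
\max\{f(0),f(1)\}\leq c(\xi_1^2+\xi_2^2)\quad\Longrightarrow\quad f(\mu)\leq-c(\xi_1^2+\xi_2^2).
\end{equation}
Assume also that $\delta<c$. Since $F_0\subset U$ and $g=0$ on $F_0$, the premise of~\eqref{eq:mu} holds for all $z_1,z_2\in U$.

Let $z=(\mu,\xi,\vartheta\xi^2)$ with $0<\xi<\xi_0$, so that $z\notin U$, and let $z_1,z_2\in U$. If $\max\{\xi_1,\xi_2\}\geq\xi_0$, then $S(z,z_1,z_2)=f(\mu)+O(\xi)$, and~\eqref{eq:add} follows from~\eqref{eq:mu} once $\xi$ is small. Otherwise $\xi_j=\tau_j=g(z_j)=0$ for $j=1,2$, and
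\[
S(z,z_1,z_2)=(\lambda_1-2\lambda_2)\vartheta\xi^2-Q(z)\leq-g(z)\leq0.
\]
This completes the proof of Proposition~\ref{pro:cell}.

\subsection{A system with no tame solution}
We now arrange copies of $P$ in three layers that act on each other cyclically. The argument is modelled on the classical fact that a directed triangle has no kernel.

Fix $\rho>1$ with $\rho^6<\bar h$. By compactness, there is a finite set $\mathcal B\subset{]0,\rho^{-5}[}$ such that
\begin{equation}\label{eq:grid}
\text{for every }H\in[1,\Lambda],\text{ some }b\in\mathcal B\text{ satisfies }\rho/\bar h<bH<\rho^{-5}.
\end{equation}
Fix $0<\delta\leq1-1/\rho$ small enough for Proposition~\ref{pro:cell}. Note that $1+\delta\leq\rho$.

\paragraph{The sites.}
Take a \emph{main site} $\sigma_{k,b}\in\C$ for each $k\in\Z/3\Z$ and $b\in\mathcal B$. Call $\sigma_{k,b'}$ and $\sigma_{k+1,b}$ \emph{adjacent, with weight $b$}. For each such pair, add the remaining vertices of the polygon that starts with it, namely
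\[
(1-\gamma_j)\sigma_{k,b'}+\gamma_j\sigma_{k+1,b},\qquad 2\leq j\leq p.
\]

For a generic choice of the main sites, all these points are distinct and form no other polygon. To see this, regard the main sites as independent variables. Generically, a tuple of sites is a polygon only if the coefficients of each variable form an element of $W$. Each variable that occurs must then occur in at least $p$ vertices, while each vertex involves at most two variables. If three or more variables occur, then $p=2$, every vertex involves two variables, and each variable occurs in exactly two vertices. Its coefficients are then $0$ and two numbers from $\{e^{\pm\ii\pi/3}\}$, and these do not form an element of $W$. So only two variables occur, and the polygon is one of those we added.

\paragraph{The cells.}
Let $E$ be the sum of three copies of $\R^3$ and three copies of $\R$, both indexed by $\Z/3\Z$. Thus $\dim E=12$. At $\sigma_{k,b}$, place the images of $P$ and $F_0$ under the following linear embedding of $z=(x,x^*)$ into $E\times E$:
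\begin{itemize}
\item the first component is $x$ in the $k$-th copy of $\R^3$, plus $2b\,s(z)$ in the $k$-th copy of $\R$;
\item the second component is $x^*$ in the $k$-th copy of $\R^3$, plus $s(z)$ in the $(k+1)$-th copy of $\R$.
\end{itemize}
The embedding preserves $B$, and we identify each of these cells with $P$.

On a polygon starting with $\sigma_{k,b'},\sigma_{k+1,b}$, each of the other sites carries the one-point cell $P_\sigma=F_\sigma=\{q_k\}$, with $g(q_k)=0$. The first component of $q_k$ is $-a$ in the $(k+1)$-th copy of $\R^3$, and its second component is $-a^*$ in the $k$-th copy. For $w$ at $\sigma_{k,b'}$ and $z$ at $\sigma_{k+1,b}$, we get
\begin{equation}\label{eq:pair}
S(w,z,q_k,\ldots,q_k)=2b\,s(w)s(z)-m(w)-m(z).
\end{equation}
This vanishes for $w,z\in F_0$, so we have defined a system.

\begin{proposition}\label{pro:nosol}
This system has no $\delta$-solution consisting of tame sets.
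\end{proposition}
\begin{proof}
Suppose that $(U_\sigma)$ is one. For a main site $\sigma$, put $H_\sigma=H(U_\sigma)\in\{0\}\cup[1,\Lambda]$. Let $M_\sigma$ be the maximum of $bH_{\sigma'}$ over the sites $\sigma'$ adjacent to $\sigma$, where $b$ is the weight of the pair. We claim that
\begin{gather}
H_\sigma M_\sigma\leq\rho,\label{eq:f1}\\
H_\sigma<\bar h\quad\Longrightarrow\quad M_\sigma\geq\rho^{-2}.\label{eq:f2}
\end{gather}

Let $\sigma,\sigma'$ be adjacent with weight $b$, and let $0<h_1<H_\sigma$ and $0<h_2<H_{\sigma'}$. By~\eqref{eq:tame}, there are $z\in U_\sigma$ and $w\in U_{\sigma'}$ with $h(z)>h_1$, $h(w)>h_2$ and $m(z)=m(w)>0$. From~\eqref{eq:pair}, (S1) and $g\leq m$, we obtain $bh_1h_2\leq1+\delta$. This proves~\eqref{eq:f1}.

Next suppose that $H_\sigma<\bar h$ and $M_\sigma<\rho^{-2}$. Take $z\notin U_\sigma$ from Proposition~\ref{pro:cell}, and let $w\in U_{\sigma'}$, with $\sigma'$ adjacent to $\sigma$ with weight $b$. There is $s_1>0$ such that $b\,s(w)\leq\rho^{-2}\sqrt{m(w)}$ whenever $s(w)<s_1$. For these $w$, the sum~\eqref{eq:pair} is at most
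\[
2\rho^{-1}\sqrt{m(w)m(z)}-m(w)-m(z)\leq-(1-\rho^{-1})m(w)\leq-\delta g(w).
\]
When $s(w)\geq s_1$, the sum is at most $-m(w)+O(s(z))$, which is also at most $-\delta g(w)$ once $s(z)$ is small. Together with~\eqref{eq:add}, this covers all admissible cycles through $z$. Then (S2) gives $z\in U_\sigma$, a contradiction, and~\eqref{eq:f2} is proved.

It follows that every main site satisfies
\begin{equation}\label{eq:gap}
M_\sigma\leq\rho/\bar h\qquad\text{or}\qquad M_\sigma\geq\rho^{-2}.
\end{equation}
Put $H_k=\max_bH_{\sigma_{k,b}}$ and $G_k=\max_bbH_{\sigma_{k,b}}$, so that
\[
M_{\sigma_{k,b}}=\max\{bH_{k-1},\,G_{k+1}\}.
\]
If $H_{k-1}>0$, choose $b$ as in~\eqref{eq:grid} for $H=H_{k-1}$. Then~\eqref{eq:gap} forces $G_{k+1}\geq\rho^{-2}$, and in particular $H_{k+1}>0$. By~\eqref{eq:f2}, some $H_k$ is positive. Going around the three layers, we find that $G_k\geq\rho^{-2}$ for all $k$.

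Hence $M_\sigma\geq\rho^{-2}$ at every main site, and $H_\sigma\leq\rho^3$ by~\eqref{eq:f1}. As every $b\in\mathcal B$ is less than $\rho^{-5}$, this gives $G_k<\rho^{-2}$, a contradiction.
\end{proof}

\subsection{A finite operator with no tame maximal extension}
\begin{theorem}\label{thm:main}
For all integers $p\geq2$ and $d\geq16$, there is a finite $p$-cyclically monotone operator $F:\R^d\tos\R^d$ with no tame maximal $p$-cyclically monotone extension. In particular, no such extension is semialgebraic, or definable in an o-minimal expansion of the real field.
\end{theorem}
\begin{proof}
Regard the system above as a system in $E\oplus\R^{d-16}$, and combine Theorem~\ref{thm:transfer} with Proposition~\ref{pro:nosol}.
\end{proof}

\begin{corollary}
Let $p$, $d$ and $F$ be as in Theorem~\ref{thm:main}. The following hold:
\begin{enumerate}
\item If $T\supset F$ is semialgebraic and $p$-cyclically monotone, then $T^{\mu_p}$ is not $p$-cyclically monotone.
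\item If $T_0\supset F$ is finite and $p$-cyclically monotone, then the output $T_{n+1}$ of~\eqref{eq:alg} is not $p$-cyclically monotone, whatever the order of the starting points.
\end{enumerate}
\end{corollary}
\begin{proof}
The polar $T^{\mu_p}$ is semialgebraic by the Tarski--Seidenberg theorem, and it contains every $p$-cyclically monotone extension of $T$. If it were $p$-cyclically monotone, it would be a semialgebraic maximal extension of $F$. This proves item 1. For item 2, apply item 1 to $T_n$, which is semialgebraic for the same reason and $p$-cyclically monotone by~\cite[Section~3]{BC2}.
\end{proof}

\begin{remark}
By the results recalled in the introduction, the range of $p$ in Theorem~\ref{thm:main} is optimal: the statement fails for $p=1$, and also for cyclically monotone operators. We have not tried to minimize the dimension, and the cases $2\leq d\leq15$ are not settled here.
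\end{remark}

\end{document}
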